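# A Statistical–Computational Gap for Recursive Inversion Models under Planted Clique, Tight for Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a recursive inversion model (RIM) on $n$ items can be learned from $N$ rankings when its tree is unknown. Maximum likelihood has squared Hellinger error $\tilde O(n/N)$. Assuming the planted clique hypothesis, we show that for polynomially bounded $N$ and any $\delta>0$, no polynomial-time learner guarantees error $\min\{c_0,n^{3/2-\delta}/N\}$, where $c_0>0$ is an absolute constant. For $N\ge n^{30}$ we give a polynomial-time learner with error $\tilde O(n^{3/2}/N)$ on every RIM. Its output is an explicit distribution, which need not be a RIM. Under the hypothesis, the exponent $3/2$ is therefore optimal at large polynomial sample sizes.

## 1 Introduction

The *recursive inversion model* (RIM) of Meek and Meilă (2014) generates a ranking by random merges along a binary tree. Its likelihood has a closed form, and the best tree for a given order of the leaves can be found by dynamic programming. For the remaining step, finding that order, they proposed simulated annealing. In their synthetic experiments, errors were usually due to the sample and seldom to the search. This raises the question of whether efficient structure search can always use the data as well as exhaustive search does.

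We show that it cannot, assuming that planted cliques are hard to detect. At a small constant accuracy, $\tilde O(n)$ rankings suffice statistically, but polynomial-time learners need $n^{3/2-o(1)}$. We then match the exponent $3/2$ for samples of size at least $n^{30}$, with no assumption on the tree or its parameters, by allowing the learner to output a distribution outside the model class. The algorithm also locates the difficulty. At these sample sizes, the extra error comes only from large connected groups of merges whose parameters are close to zero.

## 2 Recursive Inversion Models

A RIM on a set $E$ of $n$ items consists of a binary tree with leaf set $E$ and a parameter $\theta_i$ at each internal vertex $i$. The left-to-right order of the leaves is the *reference permutation*. Let $L_i$ and $R_i$ be the leaves below the two children of $i$, and let $v_i(\pi)$ count the pairs $(a,b)\in L_i\times R_i$ in which $b$ precedes $a$ in $\pi$. The distribution is

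$$P(\pi)\propto\exp\Big(-\sum_i\theta_iv_i(\pi)\Big).$$

Exchanging the children of $i$ and negating $\theta_i$ preserves $P$. We therefore take all $\theta_i\ge0$, which is the *canonical form* of Meek and Meilă.

A *clade* is the set of leaves below a vertex. The *pattern* at $i$ is the word in the letters $L,R$ that records how $\pi$ interleaves $L_i$ and $R_i$. Permutations correspond bijectively to tuples of patterns, and $v_i$ depends only on the pattern at $i$. Hence the patterns are independent, and the restriction $\pi|_V$ to a clade $V$ follows the RIM of its subtree. If each leaf is instead a letter with a prescribed multiplicity, the same merges produce a random word. We call this a *word RIM*.

Let $X_{ab}(\pi)=1$ if $a$ precedes $b$, and let $\Theta_{ab}=\theta_i$ for $(a,b)\in L_i\times R_i$. Extend both matrices antisymmetrically. With the Frobenius inner product,

$$P(\pi)\propto\exp\big(\tfrac14\langle\Theta,X(\pi)\rangle\big). \tag{1}$$

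We call $\Theta$ a *tree matrix*. Every principal submatrix of a tree matrix is a tree matrix.

A *learner* receives a sample $\mathcal D$ of $N$ independent rankings from $P$ and outputs a polynomial-time sampler for a distribution $Q$. Its error is $H^2(P,Q)=\frac12\sum_\pi(\sqrt{P(\pi)}-\sqrt{Q(\pi)})^2$. This is at most the total variation distance and at most the Kullback–Leibler divergence, so our lower bound applies to both.

Throughout, $C$ denotes an absolute constant that may change from line to line, $\tilde O$ hides powers of $\ln(nN)$, and limits are as $n\to\infty$. *Negligible* means smaller than every inverse polynomial in $n$. We ignore the errors from rounding real numbers to polynomially many bits.

**Theorem 1** *Let $N\ge n^{30}$. There is a learner running in time polynomial in $n$ and $N$ that, for every RIM $P$, with probability $1-o(1)$ uniformly in $P$, achieves*

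$$H^2(P,Q)\le \frac{Cn\sqrt{k_*}\,\ln^3N}{N}\le\frac{Cn^{3/2}\ln^3N}{N}.$$

*Here $k_*-1$ is the size of the largest connected set of internal vertices with $\theta_i<2n^{-2}N^{-1/4}$. Probabilities under $Q$ can be evaluated in polynomial time. If $k_*=1$, then on the same event $Q$ is a RIM with the reference permutation of $P$.*

**Planted clique hypothesis.** Fix $\gamma\in(0,1/2)$ and let $k=\lfloor m^\gamma\rfloor$. Consider the random graph $G(2m,1/2)$, with or without a clique planted on $2k$ random vertices. The acceptance probabilities of any randomized polynomial-time test in the two cases differ by $o(1)$.

**Theorem 2** *Assume the planted clique hypothesis. There is an absolute constant $c_0>0$ such that the following holds for every $\delta>0$ and every polynomially bounded, efficiently computable $N=N(n)$. No polynomial-time learner achieves*

$$H^2(P,Q)\le\min\{c_0,\;n^{3/2-\delta}/N\}$$

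*with probability at least $2/3$ for all large $n$ and all RIMs $P$ on $n$ items.*

We have not optimized the exponent $30$. We do not settle whether the rate $n^{3/2}/N$ can be attained at constant accuracy, or by a learner that always outputs a RIM.

## 3 Estimating Recursive Inversion Models

The learner divides the tree into clusters of strong merges and clusters of weak merges. In strong clusters it recovers the reference order exactly and applies dynamic programming. In weak clusters it denoises a matrix. We begin with the statistical benchmark.

### 3.1 The likelihood controls the error

**Proposition 1** *Let $P$ be a word RIM with $k$ letters and length at most $n$. With probability at least $1-1/(nN)$, every word RIM $Q$ with the same multiplicities satisfies*

$$N H^2(P,Q)\le\ln\frac{P(\mathcal D)}{Q(\mathcal D)}+Ck\ln(nN).$$

**Proof** Cap each parameter of $Q$ at $\lceil n+\ln(nN)\rceil$ and round it down to a multiple of $1/(n^2N)$. Call the result $Q'$. No unnormalized weight decreases.

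At a vertex merging $l$ symbols with $r$ symbols, rounding multiplies the normalizer by at most $e^{lr/(n^2N)}$. At a capped vertex the new normalizer is at most $1+1/(nN)$, because there are at most $2^n$ patterns and only one has no inversion. Thus

$$Q\le e^{2/N}Q'\ \text{ pointwise},\qquad H^2(Q,Q')\le2/N. \tag{2}$$

The set $\mathcal G$ of rounded models has $\ln|\mathcal G|\le Ck\ln(nN)$. For each of them,

$$\mathbb E\sqrt{Q'(\mathcal D)/P(\mathcal D)}=(1-H^2(P,Q'))^N.$$

Markov's inequality and a union bound give, with the stated probability and for all $Q'\in\mathcal G$,

$$2NH^2(P,Q')\le\ln\frac{P(\mathcal D)}{Q'(\mathcal D)}+2\ln(nN|\mathcal G|).$$

Now use (2) and $H^2(P,Q)\le2H^2(P,Q')+2H^2(Q',Q)$. ∎

In particular, maximum likelihood has error $O(n\ln(nN)/N)$. For $N\ge n$ this is optimal up to the logarithm. Indeed, the relative orders of $\lfloor n/2\rfloor$ sibling pairs can be independent bits with arbitrary biases, for which the lower bound $\Omega(n/N)$ is classical.

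If the reference order is known, the algorithm STRUCTBYDP of Meek and Meilă maximizes the likelihood over rounded models with that order in polynomial time. For each interval of letters it tries every split and every grid parameter, and adds the optimal scores of the two subintervals. By (2), the likelihood of its output is at least $e^{-2}P(\mathcal D)$. Its error is therefore $O(k\ln(nN)/N)$.

### 3.2 What adjacent items reveal

Let $p_{ab}$ be the probability that $a$ immediately precedes $b$, with $p_{aa}=0$. Exchanging the two items in (1) gives

$$p_{ba}=e^{-\Theta_{ab}}p_{ab}. \tag{3}$$

This estimates $\Theta_{ab}$ only for pairs that are adjacent often enough.

**Example:** Let the two subtrees of the root produce almost deterministic lists $l_1,\dots,l_m$ and $r_1,\dots,r_m$, and let the root parameter be $n^{-3}$. In the reference permutation, $r_1$ immediately follows $l_m$. In a sample, $r_1$ nearly always precedes $l_m$, and the two are adjacent with exponentially small probability.

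The next three propositions show that enough adjacencies are nevertheless visible. By continuity they also hold when some parameters are $+\infty$.

**Proposition 2** *If $a,b$ lie in a clade $V$, then $p_{ab}\ge\frac1nP(a\text{ immediately precedes }b\text{ in }\pi|_V)$.*

**Proof** Suppose $\pi$ contains a segment $a,w,b$, where $w$ has no item of $V$. For $c\notin V$ we have $\Theta_{ac}=\Theta_{bc}$. Put $t=\sum_{c\in w}\Theta_{ac}$. Replacing the segment by $w,a,b$ multiplies the probability by $e^{-t}$, and replacing it by $a,b,w$ multiplies it by $e^t$. Choose a replacement that does not decrease the probability. Each resulting permutation has at most $n$ preimages. ∎

**Proposition 3** *If $S$ is a suffix of the reference permutation, the probability that position $j$ holds an item of $S$ is nondecreasing in $j$.*

**Proof** We use induction on the tree. Let $L,R$ be the split at the root. Let $f_L(s)$ be the probability that entry $s$ of $\pi|_L$ lies in $S$, and define $f_R$ likewise. Both are nondecreasing by induction. Also $f_L(s)\le f_R(t)$ for all $s,t$, since either $S\cap L=\emptyset$ or $R\subseteq S$.

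Compare positions $j$ and $j+1$, conditioning on the root pattern. Patterns with $LL$ or $RR$ in these positions contribute a nonnegative difference. Pair each pattern having $LR$ there with the pattern obtained by changing it to $RL$. Their probabilities satisfy $w\ge w'$, and they use the same entries $s$ of $\pi|_L$ and $t$ of $\pi|_R$. Together they contribute $(w-w')(f_R(t)-f_L(s))\ge0$. ∎

**Proposition 4** *Let $S$ be a suffix of the reference permutation, with first item $x$. For every $y\in S\setminus\{x\}$ there is $z\in S$, earlier than $y$ in the reference permutation, such that*

$$p_{zy}\ge n^{-4}P(x\text{ precedes }y).$$

**Proof** Let $i$ be the lowest vertex with $y\in R_i$, and write $L=L_i$, $R=R_i$. Then $y$ is the first reference item of $R$, and $S'=S\cap L$ is a nonempty suffix of $L$. Let $\nu$ be the number of items of $L$ that precede $y$ in $\pi$. It is independent of $\pi|_L$. Let $\mathcal E$ be the event that $\nu\ge1$ and entry $\nu$ of $\pi|_L$ lies in $S'$. We claim that

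$$P(\mathcal E)\ge n^{-1}P(x\text{ precedes }y).$$

If $x\in L$, let $f_L(j)$ be the probability that entry $j$ of $\pi|_L$ lies in $S'$. By Proposition 3,

$$P(x\text{ precedes }y)\le\mathbb E\sum_{j\le\nu}f_L(j)\le nP(\mathcal E).$$

If $x\notin L$, then $S'=L$, and $\mathcal E$ holds whenever the pattern at $i$ starts with $L$. Proposition 3, applied to the suffix $R$ of $L\cup R$, shows that this has probability at least $|L|/|L\cup R|\ge1/n$. The claim follows.

On $\mathcal E$, move $y$ to the left in $\pi|_{L\cup R}$ until it immediately follows an item of $L$. That item lies in $S'$. The move passes only items of $R$, so it only removes inversions, and each result has at most $n$ preimages. Hence some $z\in S'$ immediately precedes $y$ in $\pi|_{L\cup R}$ with probability at least $P(\mathcal E)/n^2$. Apply Proposition 2. ∎

### 3.3 Recovering the skeleton is tractable

For the rest of Section 3, assume $N\ge n^{30}$. Put

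$$\lambda_0=n^{-2}N^{-1/4},\qquad \eta=N^{-1/2}\ln N,\qquad\text{so that}\qquad n^5\eta=o(\lambda_0). \tag{4}$$

Draw $\lambda$ uniformly from $[\lambda_0,2\lambda_0]$. Call an internal vertex *weak* if $\theta_i<\lambda$ and *strong* otherwise. A pair of items has the type of its lowest common ancestor.

A *cluster* is a maximal connected set of internal vertices of one type. Its *parts* are the clades that hang directly from it, and its *ground set* is their union. The *skeleton* records the ground set, type and parts of each cluster, together with the left-to-right order of the parts of each strong cluster.

---

**Algorithm 1** SKELETON (hats denote empirical frequencies)

1. Call $\{a,b\}$ *seen* if $\hat p_{ab}+\hat p_{ba}\ge n^{-4}/4$. Put a seen pair in the weak graph if $|\hat p_{ab}-\hat p_{ba}|/(\hat p_{ab}+\hat p_{ba})<\tanh(\lambda/2)$, and in the strong graph otherwise.
2. Start with $V=E$. The type of $V$ is that of the graph which is connected on $V$. Its parts are the components of the other graph on $V$. Recurse on parts with at least two items.
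3. For each strong ground set $V$, restrict the rankings to $V$. Within the positions occupied by each part, rearrange that part's items into a fixed order. Recompute $\hat p$, set $S=V$, and repeat until $S$ is empty:
   - Call $y\in S$ a *candidate* if $\hat p_{zy}-\hat p_{yz}\le2\eta$ for all $z\in S$.
   - Output and remove the candidate that comes *after* each other candidate in a majority of the rankings.

---

**Proposition 5** SKELETON *returns the skeleton with probability $1-o(1)$.*

**Proof** Given $\lambda$, a correct run uses a fixed list of polynomially many frequencies. By Hoeffding's inequality we may assume that each has error at most $\eta$.

*Step 1.* By (3), the ratio computed for a seen pair is within $O(n^4\eta)$ of $\tanh(|\Theta_{ab}|/2)$. There are at most $n-1$ values of $|\Theta_{ab}|$ for $a\ne b$. Thus all seen pairs are classified correctly, except with probability $O(n^5\eta/\lambda_0)=o(1)$ over $\lambda$.

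*Step 2.* We show that every clade $V=L_i\cup R_i$ is connected in the graph of the type of $i$. Write $l=|L_i|$ and $r=|R_i|$. Let $P^0$ be the model with all weak parameters set to zero. By (1) and (4), $P\ge P^0/2$. By Proposition 2, a pair that is adjacent in $\pi|_V$ with $P^0$-probability at least $n^{-3}$ is seen.

Suppose $i$ is weak, and fix any nontrivial cut of $V$. If the cut is $(L_i,R_i)$, some weak pair across it is always adjacent. Otherwise assume by symmetry that it divides $L_i$. Given $\pi|_{L_i}$, choose two consecutive entries on opposite sides of the cut. Under $P^0$, exactly one item of $R_i$ falls between them with probability

$$\binom{l+r-2}{l-1}\Big/\binom{l+r}{l}=\frac{lr}{(l+r)(l+r-1)}\ge\frac1n.$$

That item forms an adjacent weak pair across the cut with one of them. There are fewer than $n^2$ pairs, so every cut is crossed by a seen weak pair.

Suppose $i$ is strong. If its left child is weak, divide $L_i$ into *blocks*, namely the parts of that child's cluster. Otherwise let $L_i$ be a single block. Do the same for $R_i$. Each block is a singleton or has a strong root, so by induction it is connected in the strong graph.

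Under $P^0$, the block labels in $\pi|_{L_i}$ and in $\pi|_{R_i}$ are uniformly arranged, independently of each other and of the pattern at $i$. Consider the first two adjacent positions at which the pattern changes letter. They hold items from given blocks $A\subseteq L_i$ and $B\subseteq R_i$ with probability $|A||B|/(lr)$. Hence some pair in $A\times B$ is seen, and $V$ is connected.

In a cluster, all pairs from different parts have the cluster's type. Each part is a singleton or has a root of the opposite type. It follows that Step 2 finds the correct types and parts.

*Step 3.* The modified rankings follow a RIM $P'$ with all parameters in $[\lambda_0,\infty]$. Its reference permutation lists the parts in their correct order. Assume inductively that $S$ is a suffix of this permutation, with first item $x$. By (3), $x$ is a candidate. For any other candidate $y$, Proposition 4 and (3) give

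$$4\eta\ge(1-e^{-\lambda_0})\,n^{-4}P'(x\text{ precedes }y).$$

By (4), $P'(x\text{ precedes }y)=o(1)$. So the algorithm selects $x$. ∎

### 3.4 Estimating a weak cluster

Let $m_1,\dots,m_k$ be positive integers, with $k\ge2$. A *scaled tree matrix* has entries $T_{ij}=\sqrt{m_im_j}\,\vartheta_{ij}$, where $\vartheta$ is a tree matrix. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Proposition 6** *Let $T$ be a scaled tree matrix. Suppose we are given the $m_i$, a number $\sigma$, and an antisymmetric $Y$ with $\|Y-T\|_\infty\le\sigma$ and $\|Y-T\|_{\rm op}\le\sigma\sqrt k$. In polynomial time we can compute an antisymmetric $\tilde T$ with*

$$\|\tilde T-T\|_F^2\le C\sigma^2k^{3/2}\ln^2k.$$

**Proof** We first find a scaled tree matrix $T'$ with $\|Y-T'\|_\infty\le\sigma$. This requires each unscaled entry to lie in a known interval $I_{ij}=-I_{ji}$.

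On an index set $S$, try each interval endpoint $t$, and draw an arc $i\to j$ when $t\notin I_{ij}$. If the digraph is not strongly connected, let $L$ be a sink component. Use the split $(L,S\setminus L)$ with parameter $t$, and recurse on both sides. Some $t$ always succeeds: the restriction $\vartheta|_S$ is a tree matrix, and the intervals across its root split have a nonempty intersection, which contains an endpoint.

The difference $D=T-T'$ satisfies $\|D\|_\infty\le2\sigma$. We claim that

$$\|D\|_*\le C\sigma k\ln^2k. \tag{5}$$

A binary tree on $S$ has a clade $A$ with $|S|/3\le|A|\le2|S|/3$. For $i\in A$ and $j\in S\setminus A$, the entry $\vartheta_{ij}$ depends only on $j$. So $T$ has rank at most one on $A\times(S\setminus A)$ and on its transpose. Recurse on the restrictions to $A$ and $S\setminus A$. This partitions the off-diagonal entries into $O(\ln k)$ layers. Each layer consists of rectangles with disjoint row sets and disjoint column sets, on each of which $T$ has rank at most one.

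Do the same for $T'$, and intersect a layer of $T$ with a layer of $T'$. The resulting rectangles again have disjoint row sets and disjoint column sets. On such a rectangle of size $p\times q$, the matrix $D$ has rank at most two, and hence nuclear norm at most $2\sqrt2\,\sigma\sqrt{pq}$. These bounds sum to at most $2\sqrt2\,\sigma k$. Summing over pairs of layers proves (5).

Obtain $\hat D$ from $Y-T'$ by replacing each singular value $s$ with $(s-\sigma\sqrt k)_+$. This preserves antisymmetry. We have $\|\hat D-D\|_{\rm op}\le2\sigma\sqrt k$, and Weyl's inequality gives $\|\hat D\|_*\le\|D\|_*$. Therefore

$$\|\hat D-D\|_F^2\le\|\hat D-D\|_{\rm op}\|\hat D-D\|_*\le4\sigma\sqrt k\,\|D\|_*.$$

Take $\tilde T=T'+\hat D$. ∎

The *word of a cluster* is the ranking of its ground set with each item replaced by the name of its part.

**Proposition 7** *Given the $k$ parts of a weak cluster, the law of its word can be learned in polynomial time with error at most $Ck^{3/2}\ln^3n/N$, with probability at least $1-n^{-2}$.*

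**Proof** Let the parts be $A_1,\dots,A_k$, with sizes $m_i$ and total size $m$. Define

$$Z_{ij}=(m_im_j)^{-1/2}\sum_{a\in A_i,\,b\in A_j}X_{ab}.$$

Then $\|Z\|_F\le n$. Let $\mathsf U$ be the uniform law on words, under which $Z$ has mean zero. By (1), the true law has density proportional to $e^f$ with respect to $\mathsf U$, where $f=\frac14\langle T,Z\rangle$ and $T$ is a scaled tree matrix with $\|T\|_F\le2\lambda_0n$. Thus $|f|\le N^{-1/4}$, and the density is uniformly

$$1+f+O(N^{-1/2}). \tag{6}$$

For a uniform permutation, $\mathbb E X_{ab}X_{ac}=1/3$ when $a,b,c$ are distinct, and disjoint pairs are uncorrelated. Put $s=(\sqrt{m_i})_i$. Summing over parts gives, for antisymmetric $M$,

$$\Sigma M:=\mathbb E_{\mathsf U}[Z\langle M,Z\rangle]=\tfrac23(M+m\,\mathcal BM),\qquad \mathcal BM:=(Mss^\top+ss^\top M)/m.$$

On antisymmetric matrices, $\mathcal B$ is an orthogonal projection of rank $k-1$. In particular $\Sigma\succeq\frac23I$.

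Let $Y=4\Sigma^{-1}\bar Z$, where $\bar Z$ is the sample mean. For antisymmetric $M$ with $\|M\|_F=1$, the variable $\zeta=\langle M,\Sigma^{-1/2}Z\rangle$ satisfies $|\zeta|\le2n$ and $\mathbb E_{\mathsf U}\zeta^2=1$. By (6), its true variance is at most $2$ and its true mean is $\frac14\langle M,\Sigma^{1/2}T\rangle+O(N^{-1/2})$. Bernstein's inequality gives

$$\Pr\Big(|\langle M,\Sigma^{1/2}(Y-T)\rangle|>C\sqrt{t/N}\Big)\le2e^{-t}\qquad(1\le t\le N/n^2).$$

The same bound holds for $\langle M,Y-T\rangle$, since $\Sigma^{-1/2}$ has bounded norm.

Take union bounds over the entries, over pairs of vectors in a $1/4$-net of the unit sphere of size at most $9^k$, and over an orthonormal basis of the range of $\mathcal B$. With $\sigma=C\sqrt{\ln n/N}$, we obtain with probability at least $1-n^{-2}$ that

$$\|Y-T\|_\infty\le\sigma,\qquad\|Y-T\|_{\rm op}\le\sigma\sqrt k,\qquad\|\mathcal B\Sigma^{1/2}(Y-T)\|_F\le\sigma\sqrt k.$$

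Compute $\tilde T$ by Proposition 6. Put $\hat T=(I-\mathcal B)\tilde T+\mathcal BY$ and $\hat f=\frac14\langle\hat T,Z\rangle$. Then

$$16\,\mathbb E_{\mathsf U}(\hat f-f)^2\le\tfrac23\|\tilde T-T\|_F^2+\sigma^2k\le Ck^{3/2}\ln^3n/N.$$

Also $|\hat f|\le n\|\hat T\|_F/4=o(1)$. Output the law with density $1+\hat f$ with respect to $\mathsf U$. It is normalized because $\mathbb E_{\mathsf U}Z=0$, and it can be evaluated directly and sampled by rejection. By (6), its error is at most $C\,\mathbb E_{\mathsf U}(\hat f-f)^2+C/N$. ∎

### 3.5 The complete learner

**Proof of Theorem 1** Run SKELETON. Learn the word of each strong cluster by STRUCTBYDP, using the recovered order of its parts. Learn the word of each weak cluster by Proposition 7. If a step is undefined, or some $\|\hat T\|_F$ exceeds $2/n$, return the uniform distribution.

The word of a cluster encodes exactly the patterns at its vertices. The cluster words are therefore independent under $P$, and their tuples correspond bijectively to permutations. Let $Q$ be the product of the learned laws.

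Given $\lambda$, apply Propositions 1 and 7 to the true clusters. Their conclusions and that of Proposition 5 hold together with probability $1-o(1)$. Squared Hellinger distance is subadditive over products. The numbers of parts of all clusters sum to at most $2n$, and each weak cluster has at most $k_*$ parts. Hence

$$NH^2(P,Q)\le Cn\ln(nN)+Cn\sqrt{k_*}\ln^3n.$$

If $k_*=1$, there is a single strong cluster whose parts are the items, which gives the last assertion. ∎

## 4 Faster rates are as hard as planted clique

We now prove Theorem 2. From a graph we generate rankings from a RIM with many small blocks, one of which is the unknown clique. An accurate learner must reveal most of the blocks, and it cannot tell which one came from the graph.

### 4.1 A hard family

Suppose a learner as in Theorem 2 exists. We may assume $\delta<1/2$ and, by supplying unused samples, $N\ge n$. Write $\varepsilon^2=\min\{c_0,n^{3/2-\delta}/N\}$. For a graph on $2m$ vertices, set

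$$k=\lfloor m^{(1-\delta)/2}\rfloor,\quad J=\lfloor m/k\rfloor,\quad n=2\big(m+(J-1)k\big),\quad \theta=\frac{\varepsilon\ln n}{\sqrt{nk}},\quad\beta=k\theta.$$

Then $2m\le n\le4m$, and

$$N\theta^2=O(n^{-\delta/2}\ln^2n),\qquad k\beta^2=o(1),\qquad n\beta^4=o(1). \tag{7}$$

Divide the items into $A=A_0\cup\dots\cup A_J$ and $B=B_0\cup\dots\cup B_J$. Here $|A_0|=|B_0|=m-k$, and $|A_j|=|B_j|=k$ for $j\ge1$. Put

$$\Theta_{ab}=-\Theta_{ba}=\beta/|A_j|\qquad(a\in A_j,\ b\in B_j),$$

with all other entries zero. This is a RIM: merge each $A_j$ with $B_j$ using the displayed parameter, and use parameter zero for every other merge. Every row and column of the $A\times B$ submatrix sums to $\beta$.

A sample from this RIM is obtained by sorting a vector $u\in[0,1]^n$ with density proportional to

$$\exp\Big(\tfrac12\sum_{a\in A,\,b\in B}\Theta_{ab}\operatorname{sgn}(u_b-u_a)\Big). \tag{8}$$

Given $u_B$, the coordinates $u_a$ for $a\in A$ are independent, with densities proportional to $e^{g_a}$, where

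$$g_a(x)=\tfrac12\sum_{b\in B}\Theta_{ab}\operatorname{sgn}(u_b-x),\qquad|g_a|\le\beta/2.$$

The analogous statement holds given $u_A$. A *half-sweep* resamples one side given the other.

Changing $u_B$ on a set $D$ changes the law of $u_a$ by at most $2\sum_{b\in D}\Theta_{ab}$ in total variation. Under coordinatewise maximal coupling, a half-sweep therefore multiplies the expected number of disagreements by at most $2\beta\le1/2$. From any start, the distance from (8) after $t$ alternating half-sweeps is

$$O(n2^{-t}). \tag{9}$$

### 4.2 Generating rankings from a graph

We will run these half-sweeps without knowing $\Theta$, using noisy linear measurements of it.

**Proposition 8** *From one observation $Y\sim\mathcal N(h,I)$, with $h$ unknown, one can efficiently answer adaptively chosen queries $v_1,v_2,\dots$ with $\langle v_t,h\rangle+\xi_t$, where the $\xi_t$ are fresh independent standard normals, for as long as $\sum_tv_tv_t^\top\preceq\frac12I$.*

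**Proof** We maintain an observation $Y$ whose law, given past queries and answers, is $\mathcal N(h,\Lambda^{-1})$. Initially $\Lambda=I$. On query $v$, put $\Lambda'=\Lambda-vv^\top$.

For independent $Y'\sim\mathcal N(h,\Lambda'^{-1})$ and $z\sim\mathcal N(\langle v,h\rangle,1)$, the statistic $\Lambda^{-1}(\Lambda'Y'+zv)$ is sufficient for $h$ and has law $\mathcal N(h,\Lambda^{-1})$. The conditional law of $(Y',z)$ given this statistic is thus a known Gaussian. Sample from it with the statistic set equal to $Y$, answer $z$, and retain $Y'$. ∎

**Proposition 9** *Consider a random bipartite graph on $A'=A_0\cup A_1$ and $B'=B_0\cup B_1$. It contains all edges of $A_1\times B_1$, and each other edge independently with probability $1/2$. Given this graph and the sets $A_j,B_j$ for $j\ge2$, one can generate in polynomial time a sample within negligible total variation distance of $P^{\otimes N}$.*

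**Proof** Let $K=\mathbf 1_{A_1}\mathbf 1_{B_1}^\top$, $\mu=1/\ln n$ and $\ell=\lceil\ln^2n\rceil$.

*A Gaussian observation.* Let $\varphi$ be the standard normal density. Replace each edge by a draw from $\mathcal N(\mu,1)$, and each non-edge by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$. Taking the positive part matters only for $x>\ln2/\mu$. The resulting matrix is therefore within negligible distance of $\mathcal N(\mu K,I)$, and we use it in Proposition 8.

*Linear measurements.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. The row and column sums of $\Theta$ on $A'\times B'$ are constant, so on that submatrix

$$\Theta=\frac\beta m\mathbf 1\mathbf 1^\top+\theta'\,\Pi K\Pi,\qquad\theta'=\theta+\frac\beta{m-k}\le2\theta.$$

For $a\in A'$ and $x\in[0,1]$, put $q=\Pi\big(\operatorname{sgn}(u_b-x)\big)_{b\in B'}$. Then $g_a(x)$ is a known number plus $\frac{\theta'}2\langle K,\Pi e_aq^\top\rangle$. The query

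$$v=\frac{\ell\theta'}{2\mu}\,\Pi e_aq^\top$$

thus yields $z=g_a(x)+\xi/\ell$, with $\xi$ standard normal. Toss a coin with heads probability $1/2-z$, clipped to $[0,1]$. Averaged over $\xi$, its heads probability is $1/2-g_a(x)$ up to negligible error.

*Half-sweeps.* To update $u_a$, propose a uniform $x$ and toss a Poisson$(1)$ number of these coins. Accept $x$ if none is heads. With exact coins, the acceptance probability is $e^{g_a(x)-1/2}\ge1/2$, so the accepted point has the required law. Items of $B'$ are updated symmetrically, and all remaining items have known parameters.

Generate each of the $N$ rankings by $\ell$ half-sweeps from independent uniform coordinates. By (9), the total error is negligible. Except with negligible probability, each update uses at most $\ell$ proposals and each proposal uses at most $\ell$ coins.

*The query budget.* It remains to verify the condition of Proposition 8. Queries depend on earlier answers only through the coins. It therefore suffices to check the condition in the process with exact coins, in which the $N$ runs are independent.

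Draw $\ell$ proposals in advance for every update. Fix $a$, the number of the half-sweep, and the number of the proposal. Given the preceding $u_A$, the coordinates of $u_{B'}$ are independent, with densities $1+O(\beta)$. They are identically distributed within $B_0$ and within $B_1$. Given also the proposal, $q$ thus has covariance at most $I$, and its mean has squared norm $O(k\beta^2)$. Hence $\mathbb E qq^\top\preceq2I$. This also holds for the uniform start.

We have $\|q\|^2\le m\le N$. The matrix Chernoff inequality (Tropp, 2012) states that a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$, whose expectation has norm at most $w$, has norm at least $t\ge ew$ with probability at most $m(ew/t)^{t/R}$. Take $R=m$, $w=2N$ and $t=\ell N$. Over the $N$ runs, $\sum qq^\top\preceq\ell NI$ except with negligible probability.

There are at most $\ell^3$ choices of half-sweep, proposal and coin. Counting queries on both sides, every matrix $M$ satisfies

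$$\sum_v\langle v,M\rangle^2\le2\Big(\frac{\ell\theta'}{2\mu}\Big)^2\ell^4N\,\|M\|_F^2=o(\|M\|_F^2)$$

by (7). We abort if the budget or either limit $\ell$ would be exceeded, which has negligible probability. ∎

### 4.3 Reading the blocks from the learned distribution

Let $\phi(x)=6x^2-6x+1$ and $\psi(x)=20x^3-30x^2+12x-1$. On $[0,1]$ these Legendre polynomials are bounded by $1$ and orthogonal to linear functions. Define $\Phi_{ab}(u)=\phi(u_a)\psi(u_b)$ for $a\in A$, $b\in B$.

**Proposition 10** *Under (8), $\mathbb E\Phi_{ab}=\Theta_{ab}/70+o(\theta)$ uniformly in $a,b$, and $\operatorname{Cov}(\Phi)\preceq8I$.*

**Proof** Put $\tilde\phi(y)=\int_0^1\phi(x)\operatorname{sgn}(y-x)\,dx=(\psi(y)-2y+1)/5$. Then $\int\tilde\phi=0$ and $\int\tilde\phi\psi=1/35$. For $a\in A_j$, expanding $e^{g_a}$ gives

$$\alpha_a:=\mathbb E[\phi(u_a)\mid u_B]=\frac{\beta}{2|B_j|}\sum_{b\in B_j}\tilde\phi(u_b)+O(\beta^2).$$

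Given $u_A$, the summands are independent and bounded, with means $O(\beta)$. Consequently

$$|\mathbb E\alpha_a|=O(\beta^2),\qquad\mathbb E\alpha_a^2=O(\beta^2/|B_j|+\beta^4). \tag{10}$$

The same bounds hold for $\mathbb E[\psi(u_b)\mid u_A]$, because $\psi$ is also orthogonal to linear functions.

*The mean.* Given all other coordinates, $(u_a,u_b)$ has density proportional to $\rho_a(x)\rho_b(y)\exp(\Theta_{ab}\operatorname{sgn}(y-x)/2)$. Here $\rho_a,\rho_b$ are probability densities equal to $1+O(\beta)$. The conditional mean of $\Phi_{ab}$ is therefore

$$\frac{\Theta_{ab}}{70}+O\Big(\beta\theta+\Big|\int\rho_a\phi\int\rho_b\psi\Big|\Big).$$

We have $\int\rho_a\phi=\alpha_a+O(\theta)$. By (7) and (10), its second moment is $O(\beta^2/k)=O(\beta\theta)$, and likewise for $\int\rho_b\psi$. The Cauchy–Schwarz inequality proves the first claim.

*The covariance.* The groups of coordinates indexed by $A_j\cup B_j$ are independent, so $\operatorname{Cov}(\alpha)$ is block diagonal. By (10),

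$$\|\mathbb E\alpha\alpha^\top\|_{\rm op}\le\max_j\sum_{a\in A_j}\mathbb E\alpha_a^2+\|\mathbb E\alpha\|^2=O(\beta^2+n\beta^4)=o(1).$$

By conditional independence, the vector $(\phi(u_a))_a$ has second moment matrix at most $2I$. So does $(\psi(u_b))_b$. For $F=\langle M,\Phi\rangle$, conditional independence now gives

$$\mathbb E\operatorname{Var}(F\mid u_A)+\mathbb E\operatorname{Var}(F\mid u_B)\le4\|M\|_F^2. \tag{11}$$

Let $\mathsf E_A,\mathsf E_B$ be the two conditional expectations, viewed as orthogonal projections on mean-zero functions in $L^2$. By (9), the $t$-th power of $\mathsf E_B\mathsf E_A\mathsf E_B$ sends each bounded mean-zero function to one of norm $O(n4^{-t})$. This operator is self-adjoint and bounded functions are dense, so its norm is at most $1/4$. Hence

$$\|\mathsf E_A+\mathsf E_B\|\le1+\|\mathsf E_A\mathsf E_B\|\le3/2.$$

The left side of (11) is the quadratic form of $2I-\mathsf E_A-\mathsf E_B$ at $F-\mathbb EF$. It is thus at least $\frac12\operatorname{Var}F$. ∎

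We use the following result of Diakonikolas et al. (2017, Theorem 3.2). Suppose a distribution on $\mathbb R^d$ has covariance at most $\sigma^2I$, and an adversary replaces a binomially distributed number of its samples, at a rate $\kappa$ below a small absolute constant. Then its mean can be estimated within $O(\sigma\sqrt\kappa)$ in Euclidean norm, with probability $9/10$, using time and samples polynomial in $d$ and $1/\kappa$. We choose $c_0\le1/16$ so that this applies for $\kappa\le8c_0$.

**Proposition 11** *Given a sampler for $Q$ with $H^2(P,Q)\le\varepsilon^2$, one can estimate $\mathbb E\Phi$ within $O(\varepsilon)$ in Frobenius norm, in polynomial time and with probability $9/10$.*

**Proof** Turn a ranking into a vector $u$ by assigning sorted independent uniform numbers to its items. This preserves Hellinger distance and takes $P$ to (8). Call the resulting densities $p$ and $q$, and let $\Omega=\{q\le4p\}$.

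Outside $\Omega$, both $\sqrt p$ and $\sqrt q/2$ are at most $\sqrt q-\sqrt p$. Therefore

$$\int_{\Omega^c}q\le8\varepsilon^2,\qquad\|\mathbf 1_\Omega\sqrt q-\sqrt p\|_2\le\sqrt2\,\varepsilon.$$

Let $F=\langle M,\Phi-\mathbb E_p\Phi\rangle$ with $\|M\|_F=1$. Then $\int_\Omega F^2q\le32$, and

$$\Big|\int_\Omega Fq\Big|=\Big|\int F(\mathbf 1_\Omega q-p)\Big|\le\sqrt2\,\varepsilon\cdot3\|F\sqrt p\|_2\le12\varepsilon.$$

Under $q$ conditioned on $\Omega$, the statistic $\Phi$ thus has covariance at most $64I$ and mean within $24\varepsilon$ of $\mathbb E_p\Phi$. Samples from $q$ are samples from this conditional law corrupted at rate at most $8\varepsilon^2$. Apply the quoted result. ∎

**Proof of Theorem 2** Given a graph on $2m$ vertices, try each of the $m+1$ intervals of $m$ consecutive vertices as $A'$, with its complement as $B'$. Suppose a clique of size $2k$ is present. The first and last intervals are complementary, and a shift changes the number of clique vertices by at most one. So some choice, determined by the clique's location alone, divides the clique into sets $A_1,B_1$ of size $k$.

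For each choice, do the following.

1. Add the known blocks $A_j,B_j$ for $j\ge2$, and generate rankings by Proposition 9.
2. Relabel $A$ and $B$ uniformly at random. Run the learner and then the estimator of Proposition 11.
3. For each row $a$, let $\hat B_a$ be the set of columns whose estimate exceeds $\theta/140$. Undo the relabeling.
4. Accept if some $\hat B_a\cap B'$ has at least $0.9k$ vertices and edge density at least $3/4$ in the original graph.

Without a clique, no vertex set passes the last test, with probability $1-o(1)$. This follows from Hoeffding's inequality and a union bound, since $k/\ln m\to\infty$.

With a clique, consider the balanced choice. At negligible cost we may assume that the rankings have law exactly $P^{\otimes N}$. With probability at least $\frac23\cdot\frac9{10}=\frac35$, the estimate has error $O(\varepsilon)$.

The entries $\Theta_{ab}$ equal $\theta$ on $\bigcup_{j\ge1}A_j\times B_j$ and are $o(\theta)$ elsewhere. By Proposition 10, thresholding misclassifies at most $O(\varepsilon^2/\theta^2)=O(nk/\ln^2n)$ entries. So all but $o(J)$ of the indices $j\ge1$ have a row $a\in A_j$ with $|\hat B_a\triangle B_j|\le k/10$.

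Conditional on the relabeled model and the estimate, the block that came from the graph is uniform among the $J$ small blocks. Thus, with probability at least $3/5-o(1)$, some $\hat B_a$ differs from $B_1$ in at most $k/10$ items. Since $B_1$ is a clique, $\hat B_a\cap B'$ has density at least $(10/11)^2-o(1)>3/4$, and the test accepts. This contradicts the hypothesis. ∎

**Corollary** *Assume the planted clique hypothesis. Fix $\delta\in(0,1/2)$, and let $N\ge n^{3/2}$ be polynomially bounded and efficiently computable. No polynomial-time structure search returns, with probability at least $3/4$ for all large $n$ and every RIM $P$, a RIM $Q$ with*

$$\ln Q(\mathcal D)\ge\ln P(\mathcal D)-n^{3/2-\delta}.$$

**Proof** By Proposition 1, its error would be at most $2n^{3/2-\delta}/N$ with probability at least $2/3$. This contradicts Theorem 2 with $\delta/2$ in place of $\delta$. ∎

The corollary covers the simulated annealing search of Meek and Meilă with any polynomial-time initialization and polynomially many proposals, even though the data come from the model.

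## 5 Related work

The model, its canonical form and STRUCTBYDP are due to Meek and Meilă (2014), and were developed further by Meilă et al. (2022). RIMs belong to the riffle independent models of Huang and Guestrin (2012). They also appear as the league hierarchies of Bhakta et al. (2013), who study mixing times. Our skeleton is a series-parallel order, the structure that Mannila and Meek (2000) fit by local search.

The closest sample complexity results we know are those of Busa-Fekete et al. (2019). They give efficient estimators with nearly optimal sample complexity for Mallows block models, which include generalized Mallows models. Under the planted clique hypothesis, Theorem 2 shows that such guarantees do not extend from chains to general trees.

Planted clique reductions in statistics go back to Berthet and Rigollet (2013). Our conversion of edges to Gaussians follows Ma and Wu (2015) and Brennan et al. (2018). Shah et al. (2019) use planted clique for a ranking problem with independent pairwise comparisons, whereas our reduction must produce whole permutations. Luo and Gao (2024) prove low-degree lower bounds for estimating block models. With about $\sqrt n$ blocks, their bound on total squared error has the same exponent $3/2$, and our hard family has a similar shape.

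Several standard tools appear in the proofs. Proposition 1 is a bracketing argument in the style of Wong and Shen (1995). The interval-fitting step adapts the cograph sandwich algorithm of Golumbic et al. (1995), and singular value thresholding under a nuclear norm bound follows Chatterjee (2015). The projection $\mathcal B$ extracts the gradient component in the decomposition of Jiang et al. (2011). Splitting an observation by sufficiency is known as data thinning (Dharamshi et al., 2025), and the Poisson coin comes from exact simulation (Beskos et al., 2006).
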